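# Stability of Kernel Set-Membership Filtering When the Error Bound Is Violated

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guarantees of the K-BEACON algorithm require an error bound that some filter always meets, yet the algorithm is often run with a bound that the noise exceeds. This paper shows that stability then depends on the kernel. For a fixed dictionary, a Lipschitz kernel and independent inputs, all moments of the error stay bounded if and only if no nonzero combination of the dictionary functions vanishes on a set of positive measure. Among the kernels $\exp(-(\|\mathbf x-\mathbf x'\|/\xi)^\alpha)$, $0<\alpha\le2$, in all input dimensions, exactly one fails this test: the Laplacian kernel on the real line. With that kernel, Gaussian inputs and Gaussian noise, the mean-squared error grows exponentially for every error bound, bandwidth and coherence threshold. A normalized form of the algorithm is proved stable for every kernel considered.**

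***Index Terms*—Adaptive filters, set-membership filtering, kernel methods, stochastic stability.**

## I. Introduction

A set-membership filter changes its parameters only when its error exceeds a prescribed bound $\gamma$. The BEACON algorithm [2], also called quasi-OBE, does so by updating an ellipsoid in the parameter space. Chen, Werner, Kuh and Huang [1] combined it with the coherence rule of [3] to obtain the nonlinear K-BEACON algorithm. They proved that its error is asymptotically at most $\gamma$ if some parameter vector meets the bound at all times.

Neither K-BEACON experiment in [1] meets this hypothesis. One has Gaussian noise, and the other has noise uniform on $(-1,1)$ with $\gamma=0.96$. We therefore ask whether the algorithm remains stable when its bound is violated, and whether the kernel matters.

The convergence theory of BEACON [2], [4] is built on bounded errors. The closest work outside that setting is by Arablouei and Doğançay. They derived approximate steady-state formulas under simplifying assumptions [5]. They also showed that the internal variables grow or decay without limit, and addressed the resulting numerical problems by a change of variables [6]. The instability found here occurs in the output of the filter, in exact arithmetic. Yazdanpanah *et al.* [7] proved that the set-membership NLMS and affine projection algorithms do not diverge under bounded noise, but those algorithms do not accumulate a gain matrix. Brändle *et al.* [8] treat unbounded noise by constructing a different, batch, membership set. To our knowledge, neither moment stability nor mean-square divergence has been proved for BEACON with a violated bound.

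The main results are:

- A necessary and sufficient condition on the dictionary for stability of all moments. Under this condition the filter also forgets exponentially fast.
- A classification of the exponential-power kernels for the algorithm with its growing dictionary.
- Exponential divergence for the Laplacian kernel on the line, for all parameter values.
- A stable modification with the same order of complexity.

Section II gives the recursions and the signal model. Section III states the stability results, and Section IV presents the modification. Section V gives examples and Section VI concludes. Proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\operatorname{cond}(\cdot)$ is the condition number. $\Pr_{\mathbf x}$ and $\mathbb E_{\mathbf x}$ refer to a fresh input, with all else fixed. The positive constants $c,C$ may change from line to line. "With probability one" is abbreviated w.p.1.

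## II. K-BEACON with a Violated Error Bound

### A. Recursions

The kernel $\kappa$ is continuous and strictly positive definite, with $\kappa(\mathbf x,\mathbf x)=1$. Fix a coherence threshold $\mu\in(0,1)$. A *dictionary* consists of atoms $\mathbf c_1,\dots,\mathbf c_m$ in the input set $\mathcal X\subset\mathbb R^L$ with $|\kappa(\mathbf c_j,\mathbf c_l)|\le\mu$ for $j\ne l$. Write
$$\mathbf u(\mathbf x)=[\kappa(\mathbf x,\mathbf c_1)\cdots\kappa(\mathbf x,\mathbf c_m)]^{\rm T},\qquad \mathbf u_n=\mathbf u(\mathbf x_n).$$
The state consists of a vector $\mathbf w_n$ and a positive definite matrix $\mathbf P_n=\mathbf A_n^{-1}$. Let $e_n=y_n-\mathbf w_{n-1}^{\rm T}\mathbf u_n$. The update [1, (13), (14)] is
$$\rho_n=\max\{1,|e_n|/\gamma\},\qquad G_n=\mathbf u_n^{\rm T}\mathbf P_{n-1}\mathbf u_n,\qquad \lambda_n=\frac{\rho_n-1}{G_n},\tag{1}$$
$$\mathbf A_n=\mathbf A_{n-1}+\lambda_n\mathbf u_n\mathbf u_n^{\rm T},\qquad \mathbf w_n=\mathbf w_{n-1}+\lambda_ne_n\mathbf P_n\mathbf u_n.\tag{2}$$

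K-BEACON starts with the single atom $\mathbf x_1$. It inserts $\mathbf x_n$ when $|e_n|>\gamma$ and $\max_j|\kappa(\mathbf x_n,\mathbf c_j)|\le\mu$. In that case it appends a zero to $\mathbf w_{n-1}$ and a unit diagonal entry to $\mathbf P_{n-1}$ before updating. The *fixed-dictionary recursion* is (1)–(2) without insertions, started from any $(\mathbf w_0,\mathbf P_0)$. It satisfies
$$\mathbf w_{n+k}=\mathbf P_{n+k}\mathbf A_n\mathbf w_n+\mathbf P_{n+k}\sum_{i=n+1}^{n+k}\lambda_iy_i\mathbf u_i,$$
so $\mathbf P_{n+k}\mathbf A_n$ is the weight left on the estimate made $k$ steps earlier.

### B. Signal Model

Let $y_n=d_n+v_n$, with all signals adapted to a filtration $(\mathcal F_n)$. Unless stated otherwise, we assume the following.

**A1.** $\mathcal X$ is compact and convex with nonempty interior. The input $\mathbf x_n$ is independent of $\mathcal F_{n-1}$. It has a fixed density that is bounded and bounded away from zero on $\mathcal X$.

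**A2.** The signal $d_n$ is determined by $\mathcal F_{n-1}$ and $\mathbf x_n$, and $|d_n|\le\bar d$. The noise $v_n$ is independent of $(\mathcal F_{n-1},\mathbf x_n)$ and is a copy of a variable $v$ with all moments finite.

**A3.** $\Pr\{|v-v'|>2\gamma\}>0$, where $v'$ is an independent copy of $v$.

Assumption A2 allows dynamic and time-varying systems. Assumption A3 says that no interval of length $2\gamma$ contains the noise. It provides $\rho_*>1$ with $2\beta:=\Pr\{|v-v'|\ge2\gamma\rho_*\}>0$. A union bound gives
$$\Pr\{|h+v|\ge\gamma\rho_*\}\ge\beta\quad\text{for all }h\in\mathbb R.\tag{3}$$
Consequently, for $s>0$,
$$M(s):=\inf_h\,\mathbb E\max\{1,|h+v|/\gamma\}^s\ \ge\ 1+\beta(\rho_*^s-1).\tag{4}$$
The function $M$ is nondecreasing and tends to infinity as $s\to\infty$. For fixed $s$ it also tends to infinity as $\gamma\to0$, as one sees by keeping $\gamma\rho_*$ fixed.

By uniform continuity of $\kappa$, dictionaries have at most some number $\bar m$ of atoms, and those of each size form a compact set. If $\mathbf a^{\rm T}\mathbf u$ vanishes almost everywhere, it vanishes at the atoms, so $\mathbf a=\mathbf 0$. Thus $\mathbb E_{\mathbf x}\mathbf u\mathbf u^{\rm T}$ is positive definite, uniformly over dictionaries. Since $\|\mathbf u\|^2\le m$, there is $\eta>0$ such that
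$$\Pr\nolimits_{\mathbf x}\{(\mathbf a^{\rm T}\mathbf u)^2\ge\eta\}\ge\eta\quad\text{for all dictionaries and all unit }\mathbf a.\tag{5}$$
The inputs therefore excite every direction, including in the unstable cases below.

## III. Stability Analysis

We consider both $\mathbb E|e_n|^p$ and the time average $J_n(p)=n^{-1}\sum_{i\le n}|e_i|^p$.

*Definition 1 (Completeness):* A dictionary is complete if $\max_j|\kappa(\mathbf x,\mathbf c_j)|\ge\mu$ for all $\mathbf x\in\mathcal X$.

K-BEACON ends with a complete dictionary w.p.1 (see Appendix C).

*Definition 2 (Local independence):* A dictionary is locally independent if $\Pr_{\mathbf x}\{\mathbf a^{\rm T}\mathbf u(\mathbf x)=0\}=0$ for all $\mathbf a\ne\mathbf 0$.

### A. Fixed Dictionary

***Theorem 1:*** Let the dictionary be complete and locally independent. For each $p\ge1$ there is $C_p<\infty$, independent of the initial state, such that
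$$\limsup_{n}\mathbb E\big[|e_n|^p+\|\mathbf w_n\|^p+\operatorname{cond}(\mathbf P_n)^p\big]\le C_p,\qquad \limsup_nJ_n(p)\le C_p\ \text{ w.p.1}.$$
Moreover, $\sup_n\mathbb E\|\mathbf P_{n+k}\mathbf A_n\|\le C\vartheta^k$ for some $\vartheta<1$ and all $k$.

*Proof:* See Appendix A. ∎

The last bound is uniform in the age $n$ of the filter. Violations of the error bound thus produce exponential forgetting, which is consistent with the good tracking reported in [1].

***Theorem 2:*** Let the dictionary be complete and let $\mathbf u(\cdot)$ be Lipschitz. Let $\mathcal S\subset\mathbb R^m$ be a subspace of dimension $r$, where $1\le r<m$, and put $\pi=\Pr_{\mathbf x}\{\mathbf u\in\mathcal S\}$. Suppose that $p>1$ and
$$\theta:=\pi\,M\!\left(\frac{p-1}{r(r+1)}\right)>1.\tag{6}$$
Then, from every initial state, $\mathbb E|e_n|^p\ge c\,n^{-p}\theta^n$ for $n\ge3$, and $J_n(p)\to\infty$ w.p.1.

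*Proof:* See Appendix B. ∎

A run of inputs in $\mathcal S$ shrinks $\mathbf P_n$ along $\mathcal S$ only. A later input just outside $\mathcal S$ then causes a very large correction. Condition (6) compares the size of this correction with the probability of the run.

The term $\mathbf u\mathbf u^{\rm T}/(\mathbf u^{\rm T}\mathbf P\mathbf u)$ in (2) also appears in Tyler's scatter estimator, whose existence is governed by the masses of subspaces [9]. That analogy suggested Definition 2.

***Corollary 1:*** For a complete dictionary, a Lipschitz kernel and Gaussian noise, the following are equivalent:

1. The dictionary is locally independent.
2. For every $\gamma>0$, $\sup_n\mathbb Ee_n^2<\infty$.
3. For some $\gamma>0$, $\sup_n\mathbb E|e_n|^p<\infty$ for every $p\ge1$.

*Proof:* Theorem 1 shows that the first statement implies the others. If it fails, some hyperplane has $\pi>0$. By (4), condition (6) then holds for $p=2$ and small $\gamma$, and for any $\gamma$ and large $p$. ∎

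The same argument shows that, for any noise and bound satisfying A2–A3, local independence is equivalent to boundedness of all moments.

### B. Growing Dictionary

Consider the kernels
$$\kappa(\mathbf x,\mathbf x')=\exp\big(-(\|\mathbf x-\mathbf x'\|/\xi)^\alpha\big),\qquad0<\alpha\le2.\tag{7}$$
They are Fourier transforms of stable densities, and hence strictly positive definite. The Gaussian kernel has $\alpha=2$ and the Laplacian kernel has $\alpha=1$. Put $\Delta=\xi\ln(1/\mu)$.

***Theorem 3:*** Run K-BEACON with the kernel (7).

(a) If $(\alpha,L)\ne(1,1)$, then for each $p\ge1$ there is a nonrandom $C_p$ with $\limsup_nJ_n(p)\le C_p$ w.p.1.

(b) If $(\alpha,L)=(1,1)$ and $\mathcal X$ is longer than $4\Delta$, then $J_n(p)\to\infty$ w.p.1 for all large $p$. The same holds for any given $p>1$ if $\gamma$ is small enough.

*Proof:* See Appendix C. ∎

When the input density has tails, there is no need to take $p$ large or $\gamma$ small.

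***Theorem 4:*** Run K-BEACON with the Laplacian kernel on $\mathbb R$. Let the independent inputs have a positive continuous density with finite variance. Assume A2 and A3, with the bound on $d_n$ relaxed to $|d_n|\le\bar d(x_n)$ for a locally bounded function $\bar d$. For every $p>1$, $\xi>0$ and $\mu\in(0,1)$:

(a) There is $\theta>1$ such that $\mathbb E|e_n|^p\ge\theta^n$ for all large $n$.

(b) If the density is truncated to $[-R,R]$ with $R$ large enough, then $J_n(p)\to\infty$ w.p.1.

*Proof:* See Appendix C. ∎

## IV. Normalized K-BEACON

A natural remedy is to replace $G_n$ by $G_n+\epsilon$ in the formula for $\lambda_n$. On its own this gives $\operatorname{tr}\mathbf A_n=O(n)$ w.p.1, by Lemma 1 in Appendix A, so exponential forgetting is lost. We therefore rescale $\mathbf P_n$ as well. Rescaling is a familiar device, used for instance in constant-trace least squares; see also [6].

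The *normalized K-BEACON algorithm* starts from $P=1$ and keeps the insertion rule of Section II-A. Given $\epsilon>0$, it performs the following steps whenever $|e_n|>\gamma$:

1. Set $\lambda_n=(\rho_n-1)/(G_n+\epsilon)$.
2. Compute $\mathbf P_n$ and $\mathbf w_n$ by (2).
3. Multiply $\mathbf P_n$ by $(1+\lambda_nG_n)^{1/m}$, where $m$ is the current dictionary size.

Thus $\det\mathbf P_n=1$ at all times. Updates remain selective and cost $O(m^2)$.

***Theorem 5:*** Consider normalized K-BEACON with any kernel allowed in Section II-A and any $\epsilon>0$.

(a) Under A1–A3, for each $p\ge1$,
$$\sup_n\mathbb E\big[|e_n|^p+\operatorname{cond}(\mathbf P_n)^p\big]<\infty,$$
and $\limsup_nJ_n(p)$ is bounded w.p.1 by a nonrandom constant.

(b) Consider instead arbitrary data with inputs in a compact set. If some $\hat{\mathbf w}$ satisfies $|y_n-\hat{\mathbf w}^{\rm T}\mathbf u_n|\le\gamma$ at all times after the last insertion, then $\limsup_n|e_n|\le\gamma$.

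*Proof:* See Appendix D. ∎

By (b), the modification keeps the asymptotic error guarantee of [1].

## V. Examples

### A. Example 1

The first experiment in [1] has Gaussian inputs, Gaussian noise, the scalar Laplacian kernel, and $d_n=(1.1e^{-|s_{n-1}|}+x_n)^2$, where $s_{n-1}$ is the system state. Since $d_n\le(1.1+|x_n|)^2$, Theorem 4 applies. On this system, the mean-squared error of Algorithm 1 of [1] grows exponentially for every $\gamma$, $\mu$ and $\xi$.

This does not contradict the reported learning curves. Those runs use a regularization parameter that is absent from Algorithm 1. In addition, the rate supplied by our proof can be very close to one and comes from rare events.

### B. Example 2

Take the Laplacian kernel, inputs uniform on $[0,2\Delta]$, fixed atoms $\Delta$ and $2\Delta$, and $v\sim\mathcal N(0,\sigma^2)$. For $x\le\Delta$ the vector $\mathbf u(x)$ lies on a fixed line, so $r=1$ and $\pi=1/2$. Since the noise is symmetric and unimodal,
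$$M(1/2)\ge\mathbb E|v/\gamma|^{1/2}>0.822\sqrt{\sigma/\gamma}.$$
Hence the time-averaged squared error diverges w.p.1 whenever $\gamma\le\sigma/6$. For $\gamma=\sigma/10$ we obtain $\mathbb Ee_n^2\ge c\,(1.29)^n$, even if $d_n\equiv0$. With a Gaussian kernel having the same coherence between the two atoms, Theorem 1 bounds every moment for every $\gamma$.

## VI. Conclusion

When its error bound is violated, K-BEACON is stable in all moments exactly when its dictionary is locally independent. This separates the Gaussian kernel from the scalar Laplacian kernel, and a simple normalization restores stability for the latter.

The analysis assumes independent inputs. The constants in Theorem 1 come from compactness and may be large. For a given pair $(p,\gamma)$, condition (6) is proved only to be sufficient. For the unmodified algorithm with a growing dictionary, our upper bounds concern time averages only.

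## Appendix A: Proof of Theorem 1

We use a geometric drift argument in the sense of [10]. Define
$$W_n=\mathbf w_n^{\rm T}\mathbf A_n\mathbf w_n+\operatorname{tr}\mathbf A_n,\qquad D_n=(\det\mathbf A_n)^{1/m},\qquad V_n=W_n/D_n,$$
and $Z_n=(\bar m+(\bar d+|v_n|)^2)^2/(4\gamma^2)$. We have $D_n\le\|\mathbf A_n\|\le W_n$ and $D_n^{-1}\le\|\mathbf P_n\|\le\|\mathbf A_n\|^{m-1}D_n^{-m}$. Therefore
$$1\le V_n\le\|\mathbf P_n\|W_n\le V_n^m,\qquad\|\mathbf w_n\|^2+\operatorname{cond}(\mathbf P_n)\le V_n^m.\tag{8}$$

*Lemma 1:* Apply (2) with $\lambda_n=(\rho_n-1)/(G_n+\epsilon)$, where $\epsilon\ge0$. For any $\hat{\mathbf w}$, let $H_n=(\mathbf w_n-\hat{\mathbf w})^{\rm T}\mathbf A_n(\mathbf w_n-\hat{\mathbf w})$. Then
$$H_n\le H_{n-1}+\lambda_n\big[(y_n-\hat{\mathbf w}^{\rm T}\mathbf u_n)^2-\gamma^2\rho_n\big],\qquad W_n\le W_{n-1}+\frac{Z_n}{G_n+\epsilon}.\tag{9}$$

*Proof:* Assume $\lambda_n>0$, so that $e_n^2=\gamma^2\rho_n^2$. Expanding (2) gives the ellipsoid identity of [1], [2]:
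$$H_n-H_{n-1}=\lambda_n(y_n-\hat{\mathbf w}^{\rm T}\mathbf u_n)^2-\frac{\lambda_ne_n^2}{1+\lambda_nG_n}.$$
The first bound follows from $1+\lambda_nG_n\le\rho_n$. Now take $\hat{\mathbf w}=\mathbf 0$, $t=\rho_n-1$ and $B=y_n^2+\|\mathbf u_n\|^2$. Then
$$(G_n+\epsilon)(W_n-W_{n-1})\le t(B-\gamma^2t)\le B^2/(4\gamma^2)\le Z_n.\qquad∎$$

The point of (9) is that the bound on $W_n-W_{n-1}$ does not involve $e_n$, whereas $D_n$ grows with $|e_n|$.

In the rest of Appendices A and B, $\epsilon=0$ and the dictionary is fixed and complete. Then $D_n=\rho_n^{1/m}D_{n-1}$ and $G_nW_{n-1}\ge\|\mathbf u_n\|^2\ge\mu^2$. With $T_n=\mu^2/(G_nW_{n-1})\in(0,1]$, we obtain
$$V_n/V_{n-1}\le(1+T_nZ_n/\mu^2)\,\rho_n^{-1/m}\le1+Z_n/\mu^2.\tag{10}$$
Put $K_q=\mathbb E(1+Z_n/\mu^2)^q$ and $2b=\beta(1-\rho_*^{-1/m})$. Also put
$$F_n(t)=\Pr\nolimits_{\mathbf x}\{\mathbf u^{\rm T}\mathbf P_n\mathbf u\le t\},\qquad\omega_n(\delta)=F_n(\delta\|\mathbf P_n\|).$$

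*Lemma 2:* Let $q\ge1$ and $\delta>0$. If $\omega_{n-1}(\delta)\le b/(2K_q)$ and $V_{n-1}\ge2K_q/(b\delta)$, then $\mathbb E[(V_n/V_{n-1})^q\mid\mathcal F_{n-1}]\le1-b$.

*Proof:* By (10) and convexity in $T_n$,
$$(V_n/V_{n-1})^q\le\rho_n^{-1/m}+T_n(1+Z_n/\mu^2)^q.$$
By (3), the first term has conditional mean at most $1-2b$. By (8), $T_n\le1/(\delta V_{n-1})$ unless $G_n\le\delta\|\mathbf P_{n-1}\|$. Since $Z_n$ is independent of $(\mathcal F_{n-1},T_n)$, the second term has conditional mean at most $K_q[1/(\delta V_{n-1})+\omega_{n-1}(\delta)]\le b$. ∎

Taking a top eigenvector of $\mathbf P_n$ shows that
$$\omega_n(\delta)\le\sup_{\|\mathbf a\|=1}\Pr\nolimits_{\mathbf x}\{(\mathbf a^{\rm T}\mathbf u)^2\le\delta\}.\tag{11}$$
The right side tends to zero with $\delta$. Otherwise, along $\delta\to0$, a subsequence of nearly maximizing vectors would converge to a unit $\mathbf a$ with $\Pr_{\mathbf x}\{|\mathbf a^{\rm T}\mathbf u|\le t\}\ge c$ for all $t>0$. This contradicts local independence.

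Fix $\delta$ so that (11) is at most $b/(2K_q)$. Use Lemma 2 when $V_{n-1}\ge2K_q/(b\delta)$, and (10) otherwise. This gives
$$\mathbb E[V_n^q\mid\mathcal F_{n-1}]\le(1-b)V_{n-1}^q+B_q\tag{12}$$
with a constant $B_q$. Hence $\mathbb EV_n^q\le(1-b)^nV_0^q+B_q/b$.

The same bound with exponent $2q$ shows that the martingale differences $V_n^q-\mathbb E[V_n^q\mid\mathcal F_{n-1}]$ have bounded variances, so their averages tend to zero w.p.1. Summing (12) then gives $\limsup_n n^{-1}\sum_{i\le n}V_i^q\le B_q/b$ w.p.1. The moment and time-average bounds follow from (8) and
$$|e_n|\le\bar d+|v_n|+\sqrt m\,V_{n-1}^{m/2}.$$

Finally, (8) gives
$$\|\mathbf P_{n+k}\mathbf A_n\|\le\|\mathbf P_{n+k}\|W_n\le V_{n+k}^mV_n\,D_n/D_{n+k}.$$
By (3), $\mathbb E(D_n/D_{n+k})^2\le(1-2b)^k$. The Cauchy–Schwarz inequality completes the proof.

## Appendix B: Proof of Theorem 2

For positive definite $\mathbf P$, write $G(\mathbf x)=\mathbf u^{\rm T}\mathbf P\mathbf u$ and $g(\mathbf x)=\|\mathbf P\mathbf u\|/G(\mathbf x)$. Let $g_n$ be the value of $g$ at $(\mathbf P_{n-1},\mathbf x_n)$. By the Cauchy–Schwarz inequality and (5),
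$$1/m\le g^2\le\|\mathbf P\|/G,\qquad\Pr\nolimits_{\mathbf x}\{G\ge\eta\|\mathbf P\|\}\ge\eta.\tag{13}$$

*Lemma 3:* There is $c_1\in(0,1]$ such that $\Pr\{|e_{n+1}|\ge c_1g_n\mid\mathcal F_{n-1},\mathbf x_n\}\ge c_1$.

*Proof:* We can write $\mathbf w_n=\mathbf w_{n-1}+\phi(e_n)\mathbf P_{n-1}\mathbf u_n/G_n$, where $\phi(e)=\operatorname{sgn}(e)(|e|-\gamma)_+$. Two independent values $v,v'$ of $v_n$ give vectors $\mathbf w_n$ at distance at least $(|v-v'|-2\gamma)g_n$. Thus $\|\mathbf w_n\|\ge\gamma(\rho_*-1)g_n$ with conditional probability at least $\beta$.

Now condition on $\mathcal F_n$. Choose $\bar v>0$ with $\Pr\{|v|\le\bar v\}\ge1/2$. If $\sqrt\eta\|\mathbf w_n\|\ge2(\bar d+\bar v)$, then (5) gives $|e_{n+1}|\ge\sqrt\eta\|\mathbf w_n\|/2$ with probability at least $\eta/2$. Otherwise (3) gives $|e_{n+1}|\ge\gamma\ge c\|\mathbf w_n\|$ with probability at least $\beta$. ∎

*Lemma 4:* There is $c_0>0$ such that, for all $\mathbf P$ and $0<t_1<t_2$,
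$$\mathbb E_{\mathbf x}\big[g\,\mathbb 1\{t_1<G<t_2\}\big]\ge c_0\ln(t_2/t_1)\Pr\nolimits_{\mathbf x}\{G\le t_1\}\Pr\nolimits_{\mathbf x}\{G\ge t_2\}.$$

*Proof:* Let $\psi=\ln\min\{t_2,\max\{t_1,G\}\}$. This function is Lipschitz, and $\|\nabla\psi\|\le Cg\,\mathbb 1\{t_1<G<t_2\}$ almost everywhere, where $C$ is twice the Lipschitz constant of $\mathbf u$.

The Poincaré inequality for convex domains [11] states that $\int_{\mathcal X}|\psi-\bar\psi|\le\frac12\operatorname{diam}(\mathcal X)\int_{\mathcal X}\|\nabla\psi\|$, where $\bar\psi$ is the Lebesgue mean. By A1, it follows that $\mathbb E|\psi(\mathbf x)-\psi(\mathbf x')|\le C\,\mathbb E_{\mathbf x}\|\nabla\psi\|$ for independent inputs $\mathbf x,\mathbf x'$. The left side is at least $\ln(t_2/t_1)$ times the product of the two probabilities. ∎

*Lemma 5:* For each $\bar V$ there is $c>0$ such that $V_n\le\bar V$ implies
$$\mathbb E[g_{n+k+1}^p\mid\mathcal F_n]\ge c\,k^{-p}\theta^k\quad\text{for all }k\ge1.$$

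*Proof:* Take $n=0$. Multiplying $\mathbf P_0$ by a scalar changes none of $\mathbf w_i$, $V_i$ and $g_i$. We may thus assume $D_0=1$, so that $W_0\le\bar V$ and $\|\mathbf P_0\|\le\bar V^{m-1}$. Put
$$s=\frac{p-1}{r(r+1)},\qquad\Pi=\prod_{i\le k}\rho_i=\det\mathbf A_k.$$
For a constant $C_1$ chosen below, let $\mathcal E$ be the event that, for all $i\le k$,
$$\mathbf u_i\in\mathcal S,\qquad Z_i\le C_1k,\qquad F_{i-1}(G_i)>\pi/(4k).\tag{14}$$

*Step 1: $\mathbb E[\Pi^s\mathbb 1_{\mathcal E}]\ge\theta^k/2$.* Let $M_i=\mathbb E[\rho_i^s\mid\mathcal F_{i-1},\mathbf x_i]\ge M(s)$. Define a probability $Q$ by the density
$$\prod_{i\le k}\frac{\mathbb 1\{\mathbf u_i\in\mathcal S\}\,\rho_i^s}{\pi M_i}\le\frac{\Pi^s}{\theta^k};$$
each factor has conditional mean one.

Under $Q$, and given the past, $\mathbf x_i$ has the input law conditioned on $\mathbf u\in\mathcal S$. Under the original law, $F_{i-1}(G_i)\le z$ has conditional probability at most $z$. So the third condition in (14) fails at step $i$ with $Q$-probability at most $1/(4k)$.

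The numbers $\max\{1,|h+v|/\gamma\}$ and $\max\{1,|h|/\gamma\}$ differ by a factor of at most $1+|v|/\gamma$. Hence $\rho_i^s/M_i\le C(1+|v_i|/\gamma)^s$, and $\mathbb E_QZ_i$ is bounded by a constant. Take $C_1$ to be four times that constant. Markov's inequality and a union bound give $Q(\mathcal E)\ge1/2$, which proves Step 1.

*Step 2: On $\mathcal E$, $\mathbf P_k$ has a large spectral gap.* Let its eigenvalues be $\nu_1\ge\dots\ge\nu_m$. The quadratic forms of $\mathbf A_k$ and $\mathbf A_0$ agree on $\mathcal S^\perp$, so the min–max principle gives $\nu_{m-r}\ge1/\bar V$. Choose $j\in\{m-r,\dots,m-1\}$ to maximize $\Gamma=\nu_j/\nu_{j+1}$. Then
$$\Pi^{-1}=\det\mathbf P_k\ge\bar V^{-m}\Gamma^{-r(r+1)/2},\qquad\text{so}\qquad\Gamma^{(p-1)/2}\ge c\,\Pi^s.\tag{15}$$

*Step 3: On $\mathcal E$, $\mathbb E_{\mathbf x}g^p\ge ck^{-p}\Gamma^{(p-1)/2}$ for $\mathbf P=\mathbf P_k$.* Let $G_*=\min_{i\le k}G_i$, and note that $G_*\le m\bar V^{m-1}$. By (9) and (14),
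$$1/\nu_m\le W_k\le\bar V+C_1k^2/G_*.$$
Thus $G_*\le t:=C_2k^2\nu_{j+1}$, where $C_2=2m\bar V^m+C_1$. Since $\mathbf P_i$ decreases with $i$, (14) gives $F_k(t)\ge\pi/(4k)$.

The eigenvalues $\nu_{j+1},\dots,\nu_m$ contribute at most $m\nu_{j+1}\le t/2$ to $G(\mathbf x)$. On $\{t<G<2t\}$ we therefore have $\|\mathbf P_k\mathbf u\|^2\ge\nu_jG/2$, and hence
$$g^2\ge\frac{\nu_j}{4t}=\frac{\Gamma}{4C_2k^2}.$$
If $2t\le\eta\nu_j$, then Lemma 4 and (13) give
$$\mathbb E_{\mathbf x}g^p\ge\Big(\frac{\Gamma}{4C_2k^2}\Big)^{(p-1)/2}c_0\ln2\cdot\frac{\pi\eta}{4k},$$
as required. Otherwise $\Gamma\le2C_2k^2/\eta$, and the claim follows from $g^2\ge1/m$.

Combining Step 3, (15) and Step 1 proves the lemma. ∎

Lemmas 3 and 5 give the lower bound on $\mathbb E|e_n|^p$. It remains to treat the time averages.

Fix $\delta\in(0,\eta)$. Call $n$ *exceptional* if $\omega_n(\delta)>b/(2K_1)$ or $V_n<\bar V:=2K_1/(b\delta)$. Since $V_n\ge1$, the arithmetic–geometric mean inequality gives
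$$\liminf_n\frac1n\sum_{i<n}\frac{V_{i+1}}{V_i}\ge1.$$
By (10) the summands have bounded second moments, so the same bound holds w.p.1 for their conditional means. These means are always at most $K_1$. By Lemma 2 they are at most $1-b$ at nonexceptional times. Hence, w.p.1, the exceptional times have lower density at least $b/K_1$. This number does not depend on $\delta$.

Let $B>0$. We choose $\delta$, $k$ and $N$ so that, at every exceptional time,
$$\mathbb E\big[\min\{g_{n+1}^p,N\}+\min\{g_{n+k+1}^p,N\}\,\big|\,\mathcal F_n\big]\ge B.\tag{16}$$

*Case 1: $\omega_n(\delta)>b/(2K_1)$.* Apply Lemma 4 with $t_1=\delta\|\mathbf P_n\|$ and $t_2=\eta\|\mathbf P_n\|$. By (13), $g\le\delta^{-1/2}$ where $G>t_1$. For $N\ge\delta^{-p/2}$, Jensen's inequality then bounds the first term of (16) below by $[c_0\eta b\ln(\eta/\delta)/(2K_1)]^p$. Fix $\delta$ so that this is at least $B$.

*Case 2: $V_n<\bar V$.* Since $\theta>1$, Lemma 5 gives a nonrandom $k$ with $\mathbb E[g_{n+k+1}^p\mid\mathcal F_n]\ge2B$. By (8) and (13), $g_{i+1}^2\le V_i^m/\mu^2$. Hence (10) bounds $\mathbb E[g_{n+k+1}^{2p}\mid\mathcal F_n]$ by a constant. Since $\min\{z,N\}\ge z-z^2/N$, (16) holds for large $N$.

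Let $U_n=\min\{|e_{n+2}|^p,N\}+\min\{|e_{n+k+2}|^p,N\}$. By Lemma 3 and (16), $\mathbb E[U_n\mid\mathcal F_n]\ge c_1^{p+1}B$ at exceptional times. Along each residue class modulo $k+2$, the variables $U_n-\mathbb E[U_n\mid\mathcal F_n]$ are bounded martingale differences. Their averages tend to zero, so
$$\liminf_nJ_n(p)\ge\frac{c_1^{p+1}Bb}{2K_1}\quad\text{w.p.1}.$$
Letting $B\to\infty$ through the integers completes the proof.

## Appendix C: Proofs of Theorems 3 and 4

*Reduction to a fixed dictionary.* If the current dictionary is incomplete, a nonempty relatively open set of inputs passes the coherence test. By (3), each step then has a conditional probability of insertion that is bounded below until an insertion occurs. There are at most $\bar m$ insertions, so the final dictionary is complete w.p.1.

Let $\tau_m$ be the stopping time at which the size reaches $m$. Given $\mathcal F_{\tau_m}$, the later data satisfy A1–A3. On $\{\tau_m<\infty=\tau_{m+1}\}$, K-BEACON coincides with the fixed-dictionary recursion started at $\tau_m$. It therefore suffices to prove each assertion about $J_n(p)$ for all complete dictionaries and all initial states.

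*Theorem 3(a).* Suppose that $\sum_la_l\kappa(\cdot,\mathbf c_l)$ vanishes on a set of positive measure. A real-analytic function on a connected open set with this property vanishes identically [12]. If $\alpha=2$, apply this on $\mathbb R^L$. If $L\ge2$, apply it on $\mathbb R^L$ with the atoms removed. In both cases continuity and strict positive definiteness give $\mathbf a=\mathbf 0$.

Now let $L=1$ and let $\alpha$ be a noninteger. The sum vanishes on an open interval free of atoms. Continue it analytically to the complex plane slit vertically downward from each atom. Near $c_l$, all terms except the $l$th are holomorphic. If $a_l\ne0$, then $\exp(-\zeta(z-c_l)^\alpha)-1$, with a constant $\zeta\ne0$, extends holomorphically to $c_l$. Its zero there has noninteger order, which is impossible.

Thus every dictionary is locally independent. The complete dictionaries of each size form a compact set, so the subsequence argument after (11) applies jointly to $\mathbf a$ and the dictionary. The constants in Theorem 1 are therefore uniform.

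*Theorem 3(b).* Order the atoms as $c_1<\dots<c_m$. For $x\le c_{m-1}$,
$$\kappa(x,c_m)=\kappa(c_{m-1},c_m)\,\kappa(x,c_{m-1}).\tag{17}$$
These inputs are thus mapped into one hyperplane. By symmetry, so are the inputs $x\ge c_2$.

In a complete dictionary every input is within $\Delta$ of an atom, so $m\ge3$. The two sets of inputs then cover $\mathcal X$, and one of the hyperplanes has $\pi\ge1/2$. Condition (6) holds as soon as $M((p-1)/\bar m^2)>2$. By (4), this is the case for large $p$ or small $\gamma$.

*Theorem 4(b).* A complete dictionary in $[-R,R]$ has $m\le2R/\Delta+1$ and $c_{m-1}\ge R-3\Delta$. Finite variance gives $\Pr\{|x|>t\}=o(t^{-2})$. The hyperplane (17) therefore has $\pi\ge1-o(R^{-2})$. By (4), $M((p-1)/m^2)\ge1+cR^{-2}$. For large $R$, condition (6) thus holds for all complete dictionaries.

*Theorem 4(a).* Fix an integer $\ell\ge4$ and put $m=2\ell+1$. Take $m$ intervals of radius $\Delta/8$ centered at the points $3j\Delta/2$, $|j|\le\ell$, and let $I$ be their convex hull. By (3), with positive probability the first $m$ inputs fall one in each interval and are all inserted. Every point of $I$ is then at distance less than $\Delta$ from an atom. The dictionary is complete on $I$, and no insertion occurs while the inputs stay in $I$.

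Condition on such a history and on $x_{m+1},\dots,x_n\in I$. The latter event has probability $\Pr\{x\in I\}^{n-m}$, and under it A1–A3 hold up to time $n$ with $\mathcal X=I$. Since $c_{m-1}\ge\ell\Delta$, the conditional mass $\pi$ of the hyperplane (17) satisfies $\pi\Pr\{x\in I\}\ge\Pr\{|x|\le\ell\Delta\}$. Put
$$\theta_\ell=\Pr\{|x|\le\ell\Delta\}\,M\big((p-1)/m^2\big)\ge\big(1-o(\ell^{-2})\big)\big(1+c\ell^{-2}\big),$$
and choose $\ell$ so that $\theta_\ell>1$.

Lemmas 3 and 5 now give $\mathbb E[|e_n|^p\mid\mathcal F_m]\ge c\,n^{-p}\theta_\ell^n$ for $n\ge m+3$. Here $c>0$ depends on the history but not on $n$. Integrating over these histories proves the claim for any $\theta\in(1,\theta_\ell)$.

## Appendix D: Proof of Theorem 5

Here $D_n=1$, so $V_n=W_n$ and $\|\mathbf P_n\|\ge1$. Let $\chi_n=(1+\lambda_nG_n)^{-1/m}\le1$.

(a) An insertion adds one to $W_{n-1}$, and the rescaling multiplies $W_n$ by $\chi_n$. Lemma 1 therefore gives
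$$W_n\le\chi_nW_{n-1}+1+Z_n/\epsilon.$$
An insertion can only increase $G_n$. By (3) and (5), the event $\{G_n\ge\eta,\ \rho_n\ge\rho_*\}$ has conditional probability at least $\beta\eta$. On this event
$$\chi_n\le\Big(1+\frac{(\rho_*-1)\eta}{\eta+\epsilon}\Big)^{-1/\bar m}<1.$$
Hence $\mathbb E[\chi_n^q\mid\mathcal F_{n-1}]\le1-2b'$ for some $b'>0$ and all $q\ge1$. The inequality $(x+z)^q\le(1+b')x^q+Cz^q$ now yields (12) with $b'$ in place of $b$. The conclusions follow as in Appendix A.

(b) Let $n_0$ be the time of the last insertion, and put $\Xi_n=\prod_{n_0<i\le n}\chi_i\le1$. By the first bound in (9),
$$0\le\frac{H_n}{\Xi_n}\le\frac{H_{n-1}}{\Xi_{n-1}}-\frac{(|e_n|-\gamma)_+^2}{\Xi_{n-1}(G_n+\epsilon)}.$$
The matrices $\mathbf A_n/\Xi_n$ are nondecreasing, so the last denominator is at most $m\|\mathbf P_{n_0}\|+\epsilon$. Thus $\sum_n(|e_n|-\gamma)_+^2<\infty$, which proves the claim.

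## References

[1] K. Chen, S. Werner, A. Kuh, and Y.-F. Huang, "Nonlinear adaptive filtering with kernel set-membership approach," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] S. Nagaraj, S. Gollamudi, S. Kapoor, and Y.-F. Huang, "BEACON: An adaptive set-membership filtering technique with sparse updates," *IEEE Trans. Signal Process.*, vol. 47, no. 11, pp. 2928–2941, 1999.

[3] C. Richard, J. C. M. Bermudez, and P. Honeine, "Online prediction of time series data with kernels," *IEEE Trans. Signal Process.*, vol. 57, no. 3, pp. 1058–1067, 2009.

[4] J. R. Deller, S. Gollamudi, S. Nagaraj, D. Joachim, and Y.-F. Huang, "Convergence analysis of the quasi-OBE algorithm and related performance issues," *Int. J. Adapt. Control Signal Process.*, vol. 21, 2007.

[5] R. Arablouei and K. Doğançay, "Steady-state mean squared error and tracking performance analysis of the quasi-OBE algorithm," *Signal Process.*, vol. 93, no. 1, pp. 100–108, 2013.

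[6] R. Arablouei and K. Doğançay, "Modified quasi-OBE algorithm with improved numerical properties," *Signal Process.*, vol. 93, no. 4, pp. 797–803, 2013.

[7] H. Yazdanpanah, M. V. S. Lima, and P. S. R. Diniz, "On the robustness of set-membership adaptive filtering algorithms," *EURASIP J. Adv. Signal Process.*, art. 72, 2017.

[8] F. Brändle, N. Chatzikiriakos, A. Iannelli, and F. Allgöwer, "Beyond bounded noise: Stochastic set-membership estimation for nonlinear systems," arXiv:2604.00561, 2026.

[9] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, no. 1, pp. 234–251, 1987.

[10] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2009.

[11] G. Acosta and R. G. Durán, "An optimal Poincaré inequality in $L^1$ for convex domains," *Proc. Amer. Math. Soc.*, vol. 132, no. 1, pp. 195–202, 2004.

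[12] B. S. Mityagin, "The zero set of a real analytic function," *Math. Notes*, vol. 107, pp. 529–530, 2020.
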